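# The limit law of matrix-exponentiated gradient tomography with running averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Youssry, Ferrie and Tomamichel proposed feeding running averages of Pauli outcomes into the matrix-exponentiated gradient (MEG) update. In their simulations this online estimator catches up with batch least squares. We ask whether the two are asymptotically the same estimator. At full-rank states they are, and at rank-deficient states they generally are not. There the logarithm of the estimate converges, after rescaling, to an integrated Brownian motion reflected in a cone of matrices, and this determines the exact limit law of the infidelity of the last iterate. On the same data, the limiting infidelity of MEG never exceeds that of projected least squares. For low-rank states of many qubits and a constant learning rate, the ratio of the means tends to $1/\sqrt2$, so the batch method needs twice as many copies. A decreasing learning rate makes the ratio arbitrarily small.

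## 1. Introduction

Quantum state estimation turns a measurement record into a density matrix. The standard batch methods are maximum likelihood (ML) [Hra97] and least squares followed by projection onto the set of states (LS) [SGS12, GKKT20]. Both depend only on the final counts. An online method revises its estimate after each measurement, so it can also depend on the order of the data.

Youssry, Ferrie and Tomamichel [YFT19] built an online method from the MEG update of [TRW05]. For noisy outcomes and a decreasing learning rate, they proved a Frobenius error of $t^{-\alpha}$, for any $\alpha<1/4$, at a uniformly random time $t$. The version they recommend and benchmark is a different one. It replaces each outcome by the running average for the same observable and keeps the learning rate constant. They left its convergence as an informal statement.

The running averages determine the LS estimate, and the update keeps pushing towards them. One might therefore expect this version of MEG to be an iterative solver for LS, with no statistical behaviour of its own. We determine when this is true.

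- We prove convergence of the last iterate at every state. The mean squared Frobenius error, averaged over $T/2\le t<T$, is $O(1/T)$.
- At full-rank states, MEG agrees with LS and ML to leading order.
- At rank-deficient states, we find the joint limit law of the MEG and LS infidelities. The former is almost surely at most the latter. Its mean is strictly smaller unless both limits vanish.
- We compute the ratio of the means for low-rank states of many qubits.

The mechanism resembles integrator windup in control theory. While the data suggest a negative eigenvalue, MEG keeps lowering the logarithm of that eigenvalue. When the noise changes sign, LS reports a spurious positive eigenvalue at once. MEG must first undo the accumulated decrease, which takes a time comparable to the length of the experiment.

*Related work:* MEG has been analysed for batch likelihood maximization [LC17] and for predicting outcomes [ACH+18], and has been used experimentally for tracking [RYTR23]. Error bounds for other stochastic tomography algorithms appear in [TCL22, CJL+25]. We know of no earlier convergence proof or limit law for the running-average rule.

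The batch side of our comparison follows known lines. At a boundary point, a constrained estimator converges to the projection of a Gaussian onto a tangent cone [Che54, vdV98]. Scholten and Blume-Kohout [SB18] and Acharya, Kypraios and Guţă [AKG19] combined this with random matrix theory to study ML and LS tomography. The $t^{-1/2}$ scale of the infidelity for fixed measurements is also well known [MRD+13].

Reflected diffusions describe projected stochastic approximation [BK01], and dual averaging can be asymptotically worse than the batch solution [DR21]. In our setting the algorithm contains no projection, the reflection emerges in the dual variable, and the online method is the better one.

## 2. Summary of main results

Consider $m$ qubits, with $d=2^m$, in a state $\rho$ of rank $k$ and support projector $\Pi$. Throughout, the learning rate is
$$\eta_t=\eta_0t^{-\beta},\qquad 0<\eta_0<1,\quad 0\le\beta<\tfrac12 .$$
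The benchmarks in [YFT19] use $\eta_0=1/2$ and $\beta=0$.

> **Algorithm 1 (MEG with running averages).** Start from $G_0=0$ and $\hat\rho_0=I/d$. In round $t\ge1$:
> 1. Draw a non-identity Pauli operator $X_t$ uniformly at random and measure it on $N$ fresh copies of $\rho$.
> 2. Let $\bar y_t(X)$ be the mean of all outcomes of $X$ so far, or $0$ if there are none.
> 3. Set $G_t=G_{t-1}+2\eta_t\big(\bar y_t(X_t)-\operatorname{tr}\hat\rho_{t-1}X_t\big)X_t$.
> 4. Output $\hat\rho_t=e^{G_t}/\operatorname{tr}e^{G_t}$.

As in [YFT19], accuracy is measured by the infidelity $1-F$, where $F(\rho,\sigma)=(\operatorname{tr}|\sqrt\rho\sqrt\sigma|)^2$.

If $k=d$, then $\hat\rho_t$ differs from the LS and ML estimates by $O_p(t^{-3/4})$, which is below their statistical error (Theorem 2).

Suppose $k<d$. For a projector $P\ge\Pi$ and a Hermitian matrix $A$, define
$$\ell_P(A)=\frac{k}{\operatorname{tr}P}\operatorname{tr}(PA)-\operatorname{tr}(\Pi A),\qquad \psi(A)=\max_{P\ge\Pi}\ell_P(A).$$
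Let $Z$ be the Gaussian limit of the rescaled linear-inversion error. Theorem 3 states that
$$\sqrt t\,\big(1-F(\rho,\hat\rho_t),\ 1-F(\rho,\rho^{\rm LS}_t)\big)\ \Rightarrow\ (\mathcal I_{\rm MEG},\mathcal I_{\rm LS})=\big(\ell_{P_*}(Z),\ \psi(Z)\big),$$
with convergence of the means. Here $P_*$ is the top eigenprojector of a reflected process driven by the whole history of the noise. Thus LS always selects the worst projector, while MEG selects one according to the past. The law does not depend on $\eta_0$.

The gain is governed by
$$\kappa_\beta=\sqrt{\frac{1-2\beta}{2(1-\beta)}},\qquad \kappa_0=\frac1{\sqrt2}.$$
Whenever $\mathbb E\mathcal I_{\rm LS}>0$, the ratio $\mathbb E\mathcal I_{\rm MEG}/\mathbb E\mathcal I_{\rm LS}$ lies in $[\kappa_\beta,1)$ (Theorem 4). For any sequence of states with $d\to\infty$ and $k=o(d)$,
$$\mathbb E\mathcal I_{\rm LS}\sim\frac{2kd}{\sqrt N},\qquad \mathbb E\mathcal I_{\rm MEG}\sim\kappa_\beta\,\frac{2kd}{\sqrt N}.$$
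If the Pauli expectations are uniformly small, as they are for typical states with a Haar-random eigenbasis, then ML has the same constant as LS (Theorem 5).

## 3. Preliminaries

This section fixes notation for the data, the update and the limiting process.

### 3.1 Problem statement

Let $\mathbb H$ be the space of traceless Hermitian matrices. We write $\langle A,A'\rangle=\operatorname{tr}AA'$, and $\|\cdot\|$ for the Frobenius norm. For a random scalar or matrix, $|A|_p=(\mathbb E\|A\|^p)^{1/p}$. Expectation given the first $t$ rounds is $\mathbb E_t$, and $\Pi^\perp=I-\Pi$. Unless stated otherwise, positive constants $c,C$ depend only on $\rho,d,N,\eta_0,\beta$ and any fixed exponents.

Sums over $X$ run over the $n=d^2-1$ non-identity Pauli operators, and $y_X=\operatorname{tr}\rho X$. Orthogonality gives
$$\mathbb E\,\langle A,X_t\rangle X_t=\tfrac dn A\qquad(A\in\mathbb H).\tag{1}$$
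The linear-inversion estimate, its error and its increment are
$$\bar\rho_t=\frac1d\Big(I+\sum_X\bar y_t(X)X\Big),\qquad z_t=\bar\rho_t-\rho,\qquad u_t=z_t-z_{t-1}.$$
The estimate $\rho_t^{\rm LS}$ is the state nearest to $\bar\rho_t$ in Frobenius norm. With independent standard Brownian motions $b_X$, put
$$B(s)=\sqrt{\frac nN}\;\frac1d\sum_X\sqrt{1-y_X^2}\;b_X(s)X,\qquad Z(s)=\frac{B(s)}s .$$
The following routine facts are proved in Appendix B.

**Lemma 1.** *For $t\ge1$, $p\ge1$ and $t/2\le t'\le t$,*
$$|z_t|_p\le Ct^{-1/2},\quad |u_t|_p\le Ct^{-1},\quad |\mathbb E_{t-1}u_t|_2\le Ct^{-3/2},\quad |z_t-z_{t'}|_2^2\le C\,\frac{t-t'}{t^2}.$$
*Moreover, $\sqrt T z_{\lfloor sT\rfloor}\Rightarrow Z(s)$ for the topology of uniform convergence on compact subsets of $(0,\infty)$.*

### 3.2 The MEG update

Let $\Phi(G)=\log\operatorname{tr}e^G$ and $\omega(G)=e^G/\operatorname{tr}e^G$. With $S$ the von Neumann entropy, the relative entropy satisfies
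$$D(\sigma\|\omega(G))=\Phi(G)-\langle\sigma,G\rangle-S(\sigma).\tag{2}$$
The second derivative of $\Phi$ in direction $A$ is the Kubo–Mori variance of $A$ in the state $\omega(G)$. It is nonnegative. It is at most the ordinary variance, since the logarithmic mean is at most the arithmetic mean. Hence it is at most $\frac14(\lambda_{\max}(A)-\lambda_{\min}(A))^2\le\frac12\|A\|^2$. Averaging the Hessian along a segment gives
$$\omega(G)-\omega(G')=\mathcal M(G-G'),\qquad 0\le\mathcal M\le\tfrac12,\tag{3}$$
where $\mathcal M$ is a self-adjoint map on $\mathbb H$ depending on $G,G'\in\mathbb H$.

Write
$$e_t=\|\hat\rho_t-\rho\|,\qquad D_t=D(\rho\|\hat\rho_t),\qquad \nu_t=|e_t|_2+|z_t|_2,\qquad \theta_t=2\eta_td/n<\tfrac43 .$$
By (1) and Lemma 1, the update splits as
$$G_t-G_{t-1}=\theta_t(\bar\rho_{t-1}-\hat\rho_{t-1})+\xi_t+\zeta_t.\tag{4}$$
Here $\zeta_t=2\eta_t\langle u_t,X_t\rangle X_t$ satisfies $|\zeta_t|_2\le C/t$, while $\mathbb E_{t-1}\xi_t=0$ and $|\xi_t|_2\le C\nu_{t-1}$. The increments of $G_t$ are bounded, so $D_t\le C(1+t)$.

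### 3.3 The reflected process

The tangent and normal cones of the set of states at $\rho$ are
$$\mathcal T=\{H\in\mathbb H:\Pi^\perp H\Pi^\perp\ge0\},\qquad \mathcal N=\{g\in\mathbb H:g\Pi=\lambda_{\max}(g)\Pi\}.$$
They are polar to each other. For $g\in\mathcal N$, let $P_g\ge\Pi$ be the projector onto the top eigenspace of $g$. The face $\mathcal T_g=\mathcal T\cap g^\perp$ consists of those $H\in\mathcal T$ with $\operatorname{tr}(I-P_g)H=0$.

The matrix $kP/\operatorname{tr}P-\Pi$, which represents $\ell_P$, lies in $\mathcal T$. It lies in $\mathcal T_g$ when $P\le P_g$. Also, for $H\in\mathbb H$,
$$\ell_P(H)=\operatorname{tr}\Pi^\perp H-\frac{k}{\operatorname{tr}P}\operatorname{tr}(I-P)H .$$
Consequently, for $g\in\mathcal N$ and $H\in\mathcal T$,
$$\ell_P(g)\le0,\quad\text{with equality if }P\le P_g,\tag{5}$$
$$0\le\ell_P(H)\le\operatorname{tr}\Pi^\perp H,\quad\text{and }\ \ell_{P_g}(H)=\operatorname{tr}\Pi^\perp H\ \text{ if }H\in\mathcal T_g.\tag{6}$$
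Every $A\in\mathbb H$ has a Moreau decomposition $A=g+H$, with $g\in\mathcal N$ and $H=\operatorname{Proj}_{\mathcal T}A\in\mathcal T_g$. So (5) and (6) give
$$\psi(A)=\operatorname{tr}\big(\Pi^\perp\operatorname{Proj}_{\mathcal T}A\big).\tag{7}$$

We use the following case of Moreau's theorem on sweeping processes [Mor77]. For locally integrable $f:[0,\infty)\to\mathbb H$, there is a unique locally absolutely continuous path $g=\Gamma f$ in $\mathcal N$ such that $g(0)=0$ and $h:=f-\dot g\in\mathcal T_g$ almost everywhere. Monotonicity of the normal cone map gives
$$\|\Gamma f(s)-\Gamma f'(s)\|\le\int_0^s\|f-f'\|.$$

The reflection term $h$ can be identified explicitly.

**Lemma 2.** *At any time $s>0$ where $g$ is differentiable and $h\in\mathcal T_g$, we have $h=\operatorname{Proj}_{\mathcal T_g}f$ and $\operatorname{tr}\Pi^\perp h=\ell_{P_g}(f)$. In particular, $\|h\|\le\|f\|$.*

*Proof.* For $H\in\mathcal T_{g(s)}$, the function $\langle g(\cdot),H\rangle$ is nonpositive and vanishes at $s$. Hence $\dot g(s)\perp\mathcal T_{g(s)}$, which identifies the projection. It also gives $\ell_{P_g}(\dot g)=0$, and (6) completes the proof. ∎

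From now on, the limiting process and the limiting infidelities are
$$g=\Gamma\big(s^{-\beta}Z(s)\big),\qquad H(s)=\operatorname{Proj}_{\mathcal T_{g(s)}}Z(s),$$
$$\mathcal I_{\rm MEG}=\ell_{P_{g(1)}}(Z(1)),\qquad \mathcal I_{\rm LS}=\psi(Z(1)).$$
The input is almost surely integrable at $0$ because $\beta<1/2$.

By Brownian scaling, $(a^{1/2}Z(a\,\cdot),a^{\beta-1/2}g(a\,\cdot),a^{1/2}H(a\,\cdot))$ has the same law for all $a>0$. The hypothesis of Lemma 2 holds at almost every time, and by scaling its probability does not depend on the time. Fubini's theorem therefore gives, almost surely,
$$\dot g(1)=Z(1)-H(1),\qquad \mathcal I_{\rm MEG}=\operatorname{tr}\Pi^\perp H(1).\tag{8}$$

## 4. Convergence analysis

We first prove bounds valid at all states, and then treat the full-rank and rank-deficient cases. Four deterministic matrix estimates are collected in Lemma 6 of Appendix A. Throughout, $T$ is sufficiently large.

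### 4.1 General bounds

The starting point is a variant of the one-step inequality of [TRW05, YFT19].

**Lemma 3.** *For any state $\sigma$, with $a=\langle\sigma-\hat\rho_{t-1},X_t\rangle$,*
$$D(\sigma\|\hat\rho_t)\le \Big[D(\sigma\|\hat\rho_{t-1})-\tfrac{1-\eta_0}2\eta_ta^2\Big]+C\eta_t\|\bar\rho_t-\sigma\|^2 .$$
*The bracket is nonnegative.*

*Proof.* Put $b=\langle\bar\rho_t-\sigma,X_t\rangle$ and $\delta=2\eta_t(a+b)$, so that $G_t=G_{t-1}+\delta X_t$. The second derivative of $\Phi$ along $X_t$ is at most $1$. By (2), the relative entropy increases by at most
$$-\delta a+\tfrac12\delta^2=-2\eta_t(1-\eta_t)(a+b)^2+2\eta_t(a+b)b\le-\eta_t(1-\eta_t)(a+b)^2+\frac{\eta_tb^2}{1-\eta_t}.$$
Now use $(a+b)^2\ge a^2/2-b^2$. Pinsker's inequality gives $a^2\le2D(\sigma\|\hat\rho_{t-1})$, which proves the last claim. ∎

This leads to convergence at every state.

**Theorem 1.** *For $T/2\le t_0<T$,*
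$$|D_T|_{3/2}\le\frac C{\sqrt T},\qquad \sum_{t=t_0}^{T-1}\mathbb Ee_t^2\le C\Big(T^{\beta-1/2}+\frac{T-t_0}T\Big),\qquad \mathbb Ee_T^2\le\frac C{\sqrt T\log T}.$$

*Proof.* We begin by bounding $M_T=\max_{t\le T}\|G_t\|$. The update gives
$$\|G_t\|^2-\|G_{t-1}\|^2\le4\eta_t\langle\rho-\hat\rho_{t-1},X_t\rangle\langle G_{t-1},X_t\rangle+C\|G_{t-1}\|\|z_t\|+C .$$
The first term on the right has absolute value at most $C\|G_{t-1}\|$. By (1) and Lemma 6(b), its conditional mean is at most $C$. For $p\ge4$, summation, Burkholder's inequality and Lemma 1 give $|M_T|_p^2\le CT+C\sqrt T|M_T|_p$. Hence $|M_T|_p\le C_p\sqrt T$.

Let $\gamma=(1-2\beta)/4$ and $1\le R\le T^\gamma$. On the event $\{M_t\le R\sqrt T\}$, Lemma 6(a) and the inequality $2e_t\le T^{-1/2}+\sqrt Te_t^2$ give
$$e_t^2\ge\frac{cD_t}{R\sqrt T}-\frac CT .$$
Square Lemma 3 with $\sigma=\rho$. Since the bracket lies in $[0,D_{t-1}]$,
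$$D_t^2\le D_{t-1}^2-c\eta_tD_{t-1}a^2+C\eta_t\big(D_{t-1}\|z_t\|^2+\|z_t\|^4\big).$$
Here $\mathbb E_{t-1}a^2=\frac dne_{t-1}^2$. Thus, for $T/2<t\le T$, the quantities $v_t=\mathbb E[D_t^2;M_t\le R\sqrt T]$ satisfy
$$\begin{aligned}v_t&\le\Big(1-\frac{c\eta_T}{R\sqrt T}\Big)v_{t-1}+C\eta_T\Big(\frac{\sqrt{v_{t-1}}}T+\frac1{T^2}\Big)\\&\le\Big(1-\frac{c\eta_T}{2R\sqrt T}\Big)v_{t-1}+\frac{C\eta_TR}{T^{3/2}} .\end{aligned}$$
Iterating gives $v_T\le CT^2e^{-cT^\gamma}+CR^2/T\le CR^2/T$. Therefore
$$\Pr\{\sqrt TD_T>x\}\le CR^2x^{-2}+C_pR^{-p}.$$
The left side vanishes for $x>T^2$. For $1\le x\le T^2$, take $R=x^{\gamma/2}$ and $p=4/\gamma$. The tail is then at most $Cx^{-7/4}$, which proves the first bound.

For the second bound, take expectations in Lemma 3 with $\sigma=\rho$, sum over $t_0<t\le T$, and use $\mathbb ED_{t_0}\le CT^{-1/2}$.

For the third, we use an earlier iterate as comparator, an idea from [SZ13]. Let $j$ be an integer with $1\le\eta_Tj\le T^{1/4}$. Sum Lemma 3 over the last $j$ rounds with $\sigma=\hat\rho_{T-j}$. Pinsker's inequality and the triangle inequality give
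$$\mathbb Ee_T^2\le C\eta_Tj\,\big(\mathbb Ee_{T-j}^2+T^{-1}\big).$$
Divide by $j$ and sum over all such $j$. The left side becomes at least $c\log T\cdot\mathbb Ee_T^2$. By the second bound, the right side becomes at most $CT^{-1/2}$. ∎

Applying the second bound and Hölder's inequality on dyadic blocks gives
$$\sum_{t<T}\nu_t^2\le C\log T,\qquad \sum_{t\le T}\theta_t\nu_{t-1}^\alpha\le CT^{1-\beta-\alpha/2}\quad(0<\alpha\le1).\tag{9}$$
Similarly, if $t$ is uniform on $\{1,\dots,T\}$ and $0<\alpha<1/2$, Markov's inequality gives $\Pr\{e_t\ge t^{-\alpha}\}\le CT^{2\alpha-1}$. In [YFT19] this range of exponents was obtained only for noiseless data.

### 4.2 Full-rank states

In the interior of the state space, the update tracks linear inversion closely.

**Theorem 2.** *If $\rho>0$, then $\|\hat\rho_T-\bar\rho_T\|=O_p(T^{-3/4})$. With probability tending to one, $\bar\rho_T$ is both the LS and the ML estimate.*

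*Proof.* With probability tending to one, every Pauli operator has been measured and $\bar\rho_T$ is a state. It then reproduces all empirical frequencies, which proves the second claim.

Let $t_0=T-\lceil\sqrt T\rceil$ and $\sigma=\bar\rho_{t_0}$. By Lemma 1 and Theorem 1, the event
$$\mathcal A=\{\sigma\ge\rho/2,\ D(\sigma\|\hat\rho_{t_0})\le1\}$$
has probability tending to one. On $\mathcal A$, put $U_t=D(\sigma\|\hat\rho_t)$ for $t_0\le t\le T$. Since $\mathbb E\|\bar\rho_t-\sigma\|^2\le CT^{-3/2}$, Lemma 3 gives $\Pr\{\mathcal A,\ \max_tU_t>2\}\le C/T$.

When $U_t\le2$, we have $-\operatorname{tr}\rho\log\hat\rho_t\le C$, so $\hat\rho_t\ge cI$. This implies
$$U_t\le\operatorname{tr}\big[(\sigma-\hat\rho_t)^2\hat\rho_t^{-1}\big]\le C\|\sigma-\hat\rho_t\|^2.$$
By Lemma 3, the quantities $v_t=\mathbb E[U_t;\mathcal A,\ U_{t_0},\dots,U_t\le2]$ therefore satisfy
$$v_t\le(1-c\eta_T)v_{t-1}+C\eta_TT^{-3/2}.$$
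Thus $v_T\le e^{-cT^{1/2-\beta}}+CT^{-3/2}$. Pinsker's inequality and the bound on $\bar\rho_T-\sigma$ finish the proof. ∎

### 4.3 Rank-deficient states

Assume $k<d$ from here on. We first show that $G_t$ follows the reflected process on the scale $\Lambda_T=\theta_T\sqrt T\asymp T^{1/2-\beta}$.

**Lemma 4.** *For each $s\in(0,1)$,*
$$\big(\sqrt Tz_T,\ G_T/\Lambda_T,\ G_{\lceil sT\rceil}/\Lambda_T\big)\Rightarrow\big(Z(1),g(1),g(s)\big).$$

*Proof.* For $x\in(t-1,t]$, put $f(x)=\theta_tz_{t-1}$. Let $\hat g=\Gamma f$, with reflection term $h$. Let $\bar G$ be the piecewise linear path starting at $0$ with slope $\theta_t(\bar\rho_{t-1}-\hat\rho_{t-1})$ on $(t-1,t]$. By (4) and (9), for $t\le T$ and $x\in[t-1,t]$,
$$|\bar G(x)-G_{t-1}|_2\le C\log T,\qquad |G_t|_2\le C\Lambda_T .$$
Lemma 6(c), Hölder's inequality and $\mathbb ED_t\le C$ then give $|\operatorname{dist}(G_t,\mathcal N)|_{4/3}\le C\Lambda_T^{1/2}$.

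Fix $\alpha\in(2\beta,1)$. We have $\langle\hat g,h\rangle=0$ and $\langle\hat g,\hat\rho_{t-1}-\rho\rangle\le0$. Hence, almost everywhere on $(t-1,t]$,
$$\begin{aligned}\tfrac12\tfrac{\mathrm d}{\mathrm dx}\|\bar G-\hat g\|^2&=\langle\bar G-\hat g,\ h-\theta_t(\hat\rho_{t-1}-\rho)\rangle\le\langle\bar G,\ h-\theta_t(\hat\rho_{t-1}-\rho)\rangle\\
&\le\theta_t\Big[\|\bar G-G_{t-1}\|\big(\|z_{t-1}\|+e_{t-1}\big)+\operatorname{dist}(G_{t-1},\mathcal N)\|z_{t-1}\|+Ce_{t-1}^\alpha\Big].\end{aligned}$$
The last step uses $h\in\mathcal T$, $\|h\|\le\|f\|$ and Lemma 6(b). Integrating and using (9), we obtain
$$\mathbb E\|\bar G(T)-\hat g(T)\|^2\le C\big(\Lambda_T\log T+\Lambda_T^{3/2}+T^{1-\beta-\alpha/2}\big)=o(\Lambda_T^2).$$
So $|G_T-\hat g(T)|_2=o(\Lambda_T)$, and the same holds at time $\lceil sT\rceil$.

Since $\mathcal N$ is a cone, $\hat g(sT)/\Lambda_T=\Gamma f_T(s)$, where
$$f_T(s)=(\lceil sT\rceil/T)^{-\beta}\sqrt Tz_{\lceil sT\rceil-1}.$$
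The bound $\mathbb E\|f_T(s)\|\le Cs^{-\beta-1/2}$ is integrable at $0$. Lemma 1 therefore gives $f_T\Rightarrow s^{-\beta}Z(s)$ in $L^1[0,1]$, jointly with $\sqrt Tz_T\Rightarrow Z(1)$. Continuity of $\Gamma$ completes the proof. ∎

The estimation error corresponds to the *derivative* of the reflected path, so Lemma 4 alone does not determine it. To recover it at a fixed time, we use discrete, noisy versions of two properties of convex gradient flows [Bré73]: the energy identity and the monotonicity of the speed.

**Theorem 3.** *For every rank-deficient state,*
$$\sqrt T\,\big(1-F(\rho,\hat\rho_T),\ 1-F(\rho,\rho^{\rm LS}_T)\big)\Rightarrow(\mathcal I_{\rm MEG},\mathcal I_{\rm LS}),$$
*and both means converge. Almost surely, $0\le\mathcal I_{\rm MEG}\le\mathcal I_{\rm LS}$.*

*Proof.* Fix $\varepsilon\in(0,\frac12)$ and let $t_0=\lceil(1-\varepsilon)T\rceil$. Sums and minima below run over $t_0<t\le T$, and $\Theta=\sum\theta_t\asymp\varepsilon T^{1-\beta}$. The estimates hold for $T\ge T(\varepsilon)$, with constants independent of $\varepsilon$.

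Define an auxiliary sequence that updates all Pauli coordinates in each round:
$$\tilde G_{t_0}=G_{t_0},\qquad \tilde G_t=\tilde G_{t-1}+\theta_tr_{t-1},\qquad \tilde\rho_t=\omega(\tilde G_t),\qquad r_t=\bar\rho_t-\tilde\rho_t .$$
The matrix $q_t=\bar\rho_{t-1}-\tilde\rho_t$ is determined by the first $t-1$ rounds, and $r_t=q_t+u_t$. By (3), $q_t=(1-\theta_t\mathcal M)r_{t-1}$ with $\frac13\le1-\theta_t\mathcal M\le1$. Hence
$$\|q_t\|\le\|r_{t-1}\|,\qquad \langle q_t,r_{t-1}\rangle\ge\max\big\{\|q_t\|^2,\ \tfrac13\|r_{t-1}\|^2\big\}.\tag{10}$$

*Step 1: the two sequences stay close.* By (3) and (4), the difference $\Delta_t=G_t-\tilde G_t$ satisfies
$$\Delta_t=(1-\theta_t\mathcal M')\Delta_{t-1}+\xi_t+\zeta_t,$$
where $\mathcal M'$ is determined by the first $t-1$ rounds. Thus $|\Delta_t|_2\le(|\Delta_{t-1}|_2^2+|\xi_t|_2^2)^{1/2}+|\zeta_t|_2$. Induction and Theorem 1 give
$$|\Delta_T|_2\le\Big(\sum|\xi_t|_2^2\Big)^{1/2}+\sum|\zeta_t|_2\le C\sqrt\varepsilon.\tag{11}$$

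*Step 2: the residual is almost decreasing.* The function $\phi(q)=(\varepsilon/T+\|q\|^2)^{1/2}$ has gradient of norm at most $1$ and Hessian at most $\sqrt{T/\varepsilon}$. By (10),
$$\phi(q_{t+1})\le\phi(q_t+u_t)\le\phi(q_t)+\langle\nabla\phi(q_t),u_t\rangle+\tfrac12\sqrt{T/\varepsilon}\,\|u_t\|^2 .$$
Sum from an arbitrary time in the window up to $T-1$, and split $u_t$ into its conditional mean and a martingale difference. By Lemma 1 and Doob's inequality, the maximum over starting times of each resulting sum has mean at most $C\sqrt{\varepsilon/T}$. Therefore
$$\sqrt T\;\mathbb E\big(\|q_T\|-\min\|q_t\|\big)\le C\sqrt\varepsilon.\tag{12}$$

*Step 3: an energy inequality.* Convexity of $\Phi$ and (2) give
$$D(\rho\|\tilde\rho_t)-D(\rho\|\tilde\rho_{t-1})\le\theta_t\langle\tilde\rho_t-\rho,r_{t-1}\rangle=\theta_t\langle z_{t-1}-q_t,r_{t-1}\rangle .$$
Summing, we get
$$\sum\theta_t\langle q_t,r_{t-1}\rangle\le D_{t_0}+\sum\theta_t\langle z_{t-1},r_{t-1}\rangle.\tag{13}$$
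Since $\mathbb ED_{t_0}=o(\Theta/T)$, inequalities (10) and (13) together with Young's inequality imply $\sum\theta_t\mathbb E\|r_{t-1}\|^2\le C\Theta/T$. The last sum in (13) equals
$$\langle z_T,G_T-G_{t_0}\rangle-\langle z_T,\Delta_T\rangle+\sum\theta_t\langle z_{t-1}-z_T,r_{t-1}\rangle .$$
By (11), the second term has absolute mean at most $CT^{-1/2}=o(\Theta/T)$. By Lemma 1 and Cauchy–Schwarz, the third has absolute mean at most $C\sqrt\varepsilon\,\Theta/T$. Set $V_T=\sqrt T(G_T-G_{t_0})/\Theta$. Using (10) again,
$$T\min\|q_t\|^2\le\langle\sqrt Tz_T,V_T\rangle+E_T,\qquad \mathbb E|E_T|\le C\sqrt\varepsilon.\tag{14}$$

*Step 4: identification of the limit.* By Lemma 4, $V_T$ converges in law to
$$\big(g(1)-g(1-\varepsilon)\big)\Big/\int_{1-\varepsilon}^1s^{-\beta}\,\mathrm ds,$$
jointly with the other variables there. By (8), this tends almost surely to $Z(1)-H(1)$ as $\varepsilon\to0$. We may therefore let $\varepsilon=\varepsilon_T\to0$ so slowly that (11), (12) and (14) remain valid and
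$$\big(\sqrt Tz_T,\ \tilde G_T/\Lambda_T,\ V_T\big)\Rightarrow(Z,\ g,\ Z-H).$$
In this step and the next, $Z,g,H$ denote values at time $1$.

Put $\tilde H_T=\sqrt T(\tilde\rho_T-\rho)=\sqrt T(z_{T-1}-q_T)\in\mathcal T$. By (12) and (14), this sequence is tight, and every joint subsequential limit $\tilde H$ satisfies
$$\|Z-\tilde H\|^2\le\langle Z,Z-H\rangle=\|Z-H\|^2 .$$
For $\alpha\in(2\beta,1)$, Lemma 6(b) gives
$$\langle\tilde G_T/\Lambda_T,\tilde H_T\rangle\ge-CT^{\beta-\alpha/2}\|\tilde H_T\|^\alpha .$$
So $\langle g,\tilde H\rangle\ge0$, and by polarity $\tilde H\in\mathcal T_g$. But $H$ is the unique point of $\mathcal T_g$ nearest to $Z$. Hence $\tilde H=H$, and $(\sqrt Tz_T,\tilde H_T)\Rightarrow(Z,H)$.

*Step 5: infidelities.* Let $\tau(\sigma)$ be the sum of the $d-k$ smallest eigenvalues of $\sigma$. By Lemma 6(d),
$$\sqrt T\tau(\tilde\rho_T)=\operatorname{tr}\Pi^\perp\tilde H_T+o_p(1).$$
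By Weyl's inequality, $\tau(\hat\rho_T)/\tau(\tilde\rho_T)$ lies between $e^{-2\|\Delta_T\|}$ and $e^{2\|\Delta_T\|}$, so it tends to $1$ in probability. Lemma 6(d) and the third bound of Theorem 1 give
$$\sqrt T(1-F(\rho,\hat\rho_T))=\sqrt T\tau(\hat\rho_T)+o_p(1).$$
By (8), the limit is $\mathcal I_{\rm MEG}$.

For LS, the matrix $\sqrt T(\rho_T^{\rm LS}-\rho)$ is the projection of $\sqrt Tz_T$ onto $\{\sqrt T(\sigma-\rho):\sigma\text{ a state}\}$. These convex sets increase with $T$, and their union is dense in $\mathcal T$. The projections therefore converge to $\operatorname{Proj}_{\mathcal T}$ locally uniformly. Lemma 6(d) and (7) give the limit $\mathcal I_{\rm LS}$, jointly with the first.

Both sequences are uniformly integrable, by Theorem 1 and Lemma 1, because
$$1-F(\rho,\hat\rho_T)\le-\log F(\rho,\hat\rho_T)\le D_T,\qquad 1-F(\rho,\rho^{\rm LS}_T)\le C\|z_T\|.$$
So the means converge. The last claim follows from (8) and the definition of $\psi$. ∎

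## 5. Comparison with the batch estimators

We now evaluate the limit law, first at a fixed state and then for many qubits.

### 5.1 Mean infidelity

Self-similarity lets us bound the mean without locating $P_{g(1)}$. Define
$$Y(s)=\int_0^sx^{-\beta}Z(x)\,\mathrm dx,\qquad \psi^+(A)=k\lambda_{\max}(A)-\operatorname{tr}\Pi A\ \ge\ \psi(A).$$

**Lemma 5.** *The matrix $(\frac12-\beta)Y(s)$ has the law of $\kappa_\beta s^{1/2-\beta}Z(1)$, and*
$$\mathbb E\,\psi(Y(1))\le\frac{\mathbb E\mathcal I_{\rm MEG}}{1/2-\beta}\le\mathbb E\max_{s\le1}\psi^+(Y(s)).$$

*Proof.* The first claim follows from scaling and
$$\int_0^1\!\!\int_0^1(xx')^{-1-\beta}\min(x,x')\,\mathrm dx\,\mathrm dx'=\frac2{(1-\beta)(1-2\beta)} .$$
Write $Y=g+K$, where $K(s)=\int_0^sx^{-\beta}H(x)\,\mathrm dx\in\mathcal T$, and put $J=\operatorname{tr}\Pi^\perp K$. Since $H(x)$ has the law of $x^{-1/2}H(1)$,
$$\mathbb EJ(1)=\mathbb E\mathcal I_{\rm MEG}\big/(\tfrac12-\beta).$$
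By (5) and (6), $\psi(Y(1))\le J(1)$. This is the lower bound.

The set of $s\in[0,1]$ with $P_{g(s)}\ne\Pi$ is closed and contains $0$. Let $s_*$ be its last point. After $s_*$ we have $\operatorname{tr}\Pi^\perp H=0$, so $J(1)=J(s_*)$. Choose a unit vector $v$ in the range of $P_{g(s_*)}-\Pi$. At time $s_*$ we have $k\langle v|g|v\rangle=\operatorname{tr}\Pi g$, and hence
$$\psi^+(Y)\ge k\langle v|Y|v\rangle-\operatorname{tr}\Pi Y=k\langle v|K|v\rangle+J\ge J .$$
This is the upper bound. ∎

It follows that the gain is strict whenever there is anything to gain.

**Theorem 4.** *If $\mathbb E\mathcal I_{\rm LS}>0$, then*
$$\kappa_\beta\le\frac{\mathbb E\mathcal I_{\rm MEG}}{\mathbb E\mathcal I_{\rm LS}}<1 .$$
*At a fixed such state, the ratio is $O(\kappa_\beta)$ as $\beta\uparrow\frac12$, and so tends to zero.*

*Proof.* The lower bound is contained in Lemma 5.

For strictness, let $\mathcal V$ be the span of the Pauli operators with $|y_X|<1$. By hypothesis, some $A\in\mathcal V$ has $\psi(A)>0$. Take the Moreau decomposition $-A=g_0+H_0$. The input $-s^{-\beta}A$ produces the reflected path $s^{1-\beta}g_0/(1-\beta)$.

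For $\Pi\le P\le P_{g_0}$, (5) and (6) give $\ell_P(A)=-\ell_P(H_0)\le0$. As $g'\to g_0/(1-\beta)$ within $\mathcal N$, every limit point of $P_{g'}$ is such a projector $P$. Thus $\ell_{P_{g'}}(A')<\psi(A')$ for all $(g',A')$ near $(g_0/(1-\beta),A)$.

The Gaussian pair $(s^{-\beta}Z(s),Z(1))$ has full support in $L^1([0,1];\mathcal V)\times\mathcal V$. Indeed, its Cameron–Martin space contains the images of all smooth paths $B$ in $\mathcal V$ that vanish near $0$, and these images are dense. Continuity of $\Gamma$ now gives $\Pr\{\mathcal I_{\rm MEG}<\mathcal I_{\rm LS}\}>0$.

Finally, let $\beta>0$ and $M(s)=\int_0^sx^{-\beta}\,\mathrm dB(x)$. Integration by parts gives $Y(s)=s^{-\beta}\int_0^sx^{\beta-1}M(x)\,\mathrm dx$. By Doob's inequality,
$$\mathbb E\max_{s\le1}\|Y(s)\|\le2\beta^{-1}(1-2\beta)^{-1/2}|B(1)|_2 .$$
The upper bound of Lemma 5 gives the last claim. ∎

**Example.** Suppose $k=d-1$, as for a pure qubit. Put $b=\operatorname{tr}\Pi^\perp B$ and $y=\operatorname{tr}\Pi^\perp Y$, and assume that the Brownian motion $b$ is not identically zero. The cone $\mathcal N$ is a ray, so the one-dimensional reflection formula gives
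$$\mathcal I_{\rm LS}=b(1)_+,\qquad \mathcal I_{\rm MEG}=b(1)\,\mathbf 1\Big\{y(1)=\max_{s\le1}y(s)\Big\}.$$
MEG pays the LS error only when the integrated noise is at a record high.

The correlation of $b(1)$ and $y(1)$ is $\kappa_\beta$. Since $\mathcal I_{\rm MEG}\le b(1)_+\mathbf 1\{y(1)\ge0\}$, a bivariate Gaussian integral bounds the ratio of the means by $(1+\kappa_\beta)/2$. For a constant learning rate, the ratio therefore lies between $0.707$ and $0.854$. In that case $\mathcal I_{\rm MEG}=0$ with probability at least $5/8$, compared with $1/2$ for LS.

### 5.2 Many qubits

For low-rank states, the lower bound of Theorem 4 becomes exact in large dimension.

**Theorem 5.** *Fix $\beta$. Along any sequence of states with $d\to\infty$ and $k=o(d)$,*
$$\mathbb E\mathcal I_{\rm LS}\sim2kd/\sqrt N,\qquad \mathbb E\mathcal I_{\rm MEG}\sim2\kappa_\beta kd/\sqrt N .$$
*Suppose also that $\max_X|y_X|\to0$. Then, for large $d$, the rescaled ML infidelity $\sqrt t\,(1-F(\rho,\rho_t^{\rm ML}))$ has a limit in law $\mathcal I_{\rm ML}$, and $\mathbb E\mathcal I_{\rm ML}\sim2kd/\sqrt N$.*

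*Proof.* The limits are positively homogeneous in $B$. We may therefore drop the factor $\sqrt{n/N}\sim d/\sqrt N$ from its definition. Lemma 7 in Appendix A then applies to $Z(1)$ and gives $\mathbb E\mathcal I_{\rm LS}/k\to2$. Theorem 4 supplies the lower bound for MEG.

For the upper bound, divide $[0,1]$ into $L$ equal intervals $I_i$, with right endpoints $s_i$. The function $\psi^+/k$ is $2$-Lipschitz in operator norm, so
$$\max_{s\le1}\frac{\psi^+(Y(s))}k\le\max_i\frac{\psi^+(Y(s_i))}k+2\max_i\int_{I_i}s^{-\beta}\|Z(s)\|_{\rm op}\,\mathrm ds .$$
By Lemmas 5 and 7, the mean of the first term tends to $2\kappa_\beta/(\frac12-\beta)$ as $d\to\infty$. The mean of the second is at most an absolute constant times
$$\Big(\sum_i\Big(\int_{I_i}s^{-\beta-1/2}\,\mathrm ds\Big)^2\Big)^{1/2},$$
which tends to zero as $L\to\infty$. Lemma 5 now gives the upper bound. The claim about ML is proved in Appendix B. ∎

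### 5.3 Discussion

The infidelities in Theorem 5 decay as $t^{-1/2}$. To match the mean infidelity of MEG, LS therefore needs $\kappa_\beta^{-2}$ times as many copies in this limit. For the settings used in [YFT19], that factor is two. By Fatou's lemma, ML needs at least the same factor under the additional hypothesis of Theorem 5.

These statements concern a fixed state with $t\to\infty$, and in Theorem 5 the limit $d\to\infty$ is taken afterwards. We claim neither a finite-sample advantage nor uniformity over states with small positive eigenvalues. Nor is MEG optimal at rank-deficient states. An estimator that knows the rank, or selects it consistently by thresholding [BGK15], can reach infidelity $O_p(1/t)$ at a fixed state. The theorems show that MEG performs a partial rank selection by itself, with no threshold and no first-order cost at any fixed full-rank state.

## 6. Conclusion

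MEG with running averages converges at every state. It reproduces the batch estimators in the interior of the state space. On the boundary it retains a memory of earlier noise, and that memory can only lower its limiting infidelity relative to projected least squares.

Two questions remain open. The first is the ratio of the means when the rank is proportional to $d$. The second is whether the mean squared Frobenius error is $O(1/t)$ at each individual time for rank-deficient states. We have proved this rate only for time averages.

## Appendix A. Auxiliary lemmas

The first lemma collects the deterministic estimates.

**Lemma 6.** *Let $\sigma$ be a state and $e=\|\sigma-\rho\|$. In (a)–(c), assume $\sigma=\omega(G)$ with $G\in\mathbb H$, and put $D=D(\rho\|\sigma)$.*

*(a) $D\le C(e+\|G\|e^2)$.*

*(b) $\langle G,\rho-\sigma\rangle\le C_\alpha e^\alpha$ for every $\alpha\in(0,1)$.*

*(c) $\operatorname{dist}(G,\mathcal N)^2\le C\|G\|(1+D)$.*

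*(d) The numbers $1-F(\rho,\sigma)$, $\operatorname{tr}\Pi^\perp\sigma$ and $\tau(\sigma)$ differ by at most $Ce^2$, where $\tau(\sigma)$ is the sum of the $d-k$ smallest eigenvalues of $\sigma$.*

*Proof.* Let $\lambda$ be the least positive eigenvalue of $\rho$. We have $-\log\omega(G)\le(\log d+2\|G\|)I$. So (a) and (d) are immediate when $e$ is bounded below, and in proving them we may assume that $e\le\lambda/4$ is small.

Then $\sigma$ has $d-k$ eigenvalues in $[0,\lambda/4]$, with spectral projector $Q$, and the rest lie in $[3\lambda/4,1]$. A Lipschitz scalar function is Lipschitz on Hermitian matrices in Frobenius norm. Hence $\|Q-\Pi^\perp\|\le Ce$, and
$$\operatorname{tr}\rho Q=\|\rho^{1/2}(Q-\Pi^\perp)\|^2\le Ce^2 .$$

(a) Take a Lipschitz function $f$ equal to $0$ on $[0,\lambda/4]$ and to $\log$ on $[3\lambda/4,1]$. Then
$$D=\operatorname{tr}\rho\,(f(\rho)-f(\sigma))-\operatorname{tr}\rho\,Q\log\sigma\le Ce+(\log d+2\|G\|)\operatorname{tr}\rho Q .$$

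(b) We have $\langle G,\rho-\sigma\rangle=S(\sigma)-S(\rho)-D$, and the entropy is $\alpha$-Hölder continuous.

(c) Let $A=\lambda_{\max}(G)I-G\ge0$. By (2), $\lambda\operatorname{tr}\Pi A\le\operatorname{tr}\rho A\le D+\log d$. Hence
$$\|\Pi A\|^2\le\|A\|_{\rm op}\operatorname{tr}\Pi A\le C\|G\|(1+D).$$
The traceless part of $-\Pi^\perp A\Pi^\perp$ lies in $\mathcal N$ and is within $2\|\Pi A\|$ of $G$.

(d) First,
$$\tau(\sigma)-\operatorname{tr}\Pi^\perp\sigma=\langle Q-\Pi^\perp,\sigma-\rho\rangle+\operatorname{tr}\rho Q=O(e^2).$$
Second, Taylor expansion on the support of $\rho$ gives
$$\sqrt{F(\rho,\sigma)}=\operatorname{tr}\big(\rho^2+\rho^{1/2}(\sigma-\rho)\rho^{1/2}\big)^{1/2}=1-\tfrac12\operatorname{tr}\Pi^\perp\sigma+O(e^2).\qquad∎$$

The second lemma shows that the spectral edge of the Pauli noise is asymptotically independent of the state.

**Lemma 7.** *Let $W'=d^{-1}\sum_Xa_Xb_X(1)X$, where $|a_X-1|\le y_X^2$. If $d\to\infty$ and $k=o(d)$, then $\|W'\|_{\rm op}$, $\psi(W')/k$ and $\psi^+(W')/k$ all tend to $2$ in $L^2$.*

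*Proof.* Let $W=d^{-1}(b_0I+\sum_Xb_X(1)X)$, with $b_0$ an independent standard Gaussian. This is a GUE matrix with $\mathbb EW^2=I$. Its spectrum follows the semicircle law on $[-2,2]$, and $\|W\|_{\rm op}\to2$ in every $L^p$ [AGZ10].

A Gaussian series $\sum b_iA_i$ with Hermitian coefficients satisfies $\Pr\{\|\sum b_iA_i\|_{\rm op}\ge x\}\le2de^{-x^2/(2v)}$, where $v=\|\sum A_i^2\|_{\rm op}$ [Tro12]. For $W-W'$ we have $v\le d^{-2}(1+\sum y_X^2)\le1/d$. So $\|W-W'\|_{\rm op}\to0$ in $L^2$. The three functionals are $2$-Lipschitz in operator norm, so it suffices to treat $W$.

The variable $\operatorname{tr}\Pi W/k$ is centred with variance $1/(kd)$. Hence $\psi^+(W)/k\to2$. Let $j=\lceil\sqrt{kd}\rceil$, and let $P$ be $\Pi$ plus the projector onto the top $j$ eigenvectors of the compression of $W$ to $\ker\rho$. By interlacing,
$$\operatorname{tr}PW\ge\operatorname{tr}\Pi W+j\lambda_{j+k}(W),$$
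with eigenvalues in decreasing order. Since $k=o(j)$ and $j=o(d)$, the semicircle law gives $\ell_P(W)/k\ge2-o_p(1)$. Together with $0\le\psi\le\psi^+$, this proves the claim. ∎

## Appendix B. Additional proofs

### Proof of Lemma 1

Let $n_t(X)$ count the rounds up to $t$ in which $X$ was measured, and let $\hat y_t$ be the mean outcome in round $t$. Since $n_t(X)$ is binomial, $\mathbb E(1+n_t(X))^{-p}\le Ct^{-p}$ for every $p>0$. Conditioning on the settings and applying Hoeffding's inequality gives the bound on $z_t$. Next,
$$u_t=\frac{\hat y_t-\bar y_{t-1}(X_t)}{d\,(1+n_{t-1}(X_t))}X_t,\qquad \mathbb E_{t-1}u_t=-\frac1{dn}\sum_X\frac{\langle z_{t-1},X\rangle}{1+n_{t-1}(X)}X .$$
These formulas and Cauchy–Schwarz give the second and third bounds. Splitting $z_t-z_{t'}$ into martingale and predictable parts gives the fourth.

The vectors $\big(\mathbf 1\{X_t=X\}(\hat y_t-y_X)\big)_X$ are independent, identically distributed and centred. Their covariance is diagonal, with entries $(1-y_X^2)/(nN)$. Donsker's theorem and the almost sure limit $n_t(X)/t\to1/n$ give the convergence. ∎

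### Proof of the ML claim in Theorem 5

Let $\mu=\max_Xy_X^2\le\frac12$. The likelihood extends smoothly to a neighbourhood of $\rho$ in $\rho+\mathbb H$. Its Fisher information is proportional to the map $\mathcal J$ defined by $\mathcal JX=X/(1-y_X^2)$.

We use the standard boundary asymptotics of ML ([vdV98, Theorem 7.12]; see [SB18] for tomography). They state that $\sqrt t(\rho^{\rm ML}_t-\rho)$ converges in law to
$$H_{\rm ML}=\operatorname*{argmin}_{H\in\mathcal T}\ \langle H-Z,\mathcal J(H-Z)\rangle,\qquad Z=Z(1).$$
By Lemma 6(d), $\mathcal I_{\rm ML}=\operatorname{tr}\Pi^\perp H_{\rm ML}$.

Optimality says that $\mathcal J(Z-H_{\rm ML})$ lies in $\mathcal N$ and is orthogonal to $H_{\rm ML}$. Hence
$$H_{\rm ML}=\operatorname{Proj}_{\mathcal T}\big(\mathcal JZ-(\mathcal J-1)H_{\rm ML}\big),\qquad \|H_{\rm ML}\|^2\le\langle H_{\rm ML},\mathcal JZ\rangle .$$
Every $H\in\mathcal T$ has trace norm at most $3\sqrt k\|H\|$. Indeed, $H-\Pi^\perp H\Pi^\perp$ has rank at most $2k$, and $\Pi^\perp H\Pi^\perp$ has trace norm $-\operatorname{tr}\Pi H\le\sqrt k\|H\|$. It follows that $\|H_{\rm ML}\|\le3\sqrt k\|\mathcal JZ\|_{\rm op}$.

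The projection is nonexpansive, $0\le\mathcal J-1\le2\mu$, and $H\mapsto\operatorname{tr}\Pi^\perp H$ is $\sqrt k$-Lipschitz on $\mathbb H$. With (7), we obtain
$$|\mathcal I_{\rm ML}-\psi(\mathcal JZ)|\le6\mu k\|\mathcal JZ\|_{\rm op}.$$
After dropping the factor $\sqrt{n/N}$, Lemma 7 applies to $\mathcal JZ$ with $a_X=(1-y_X^2)^{-1/2}$. Since $\mu\to0$, it gives $\mathbb E\mathcal I_{\rm ML}/k\to2$. ∎
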